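# SKEWNESS AND THE LIMITS OF NOISE VARIANCE ESTIMATION IN A HIGH-DIMENSIONAL SPIKED MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study how accurately the noise variance $\sigma^2$ can be estimated from $n$ observations $y_j=Tx_j\in\mathbb R^p$ when $p/n\to c$. The entries of $x_j$ are i.i.d. and standardized, have all moments, and take more than two values. The matrix $T$ is unknown, and the eigenvalues of $TT^\top$ equal $\sigma^2$ apart from a fixed number of separated spikes. The bias-corrected estimator of Jiang (2022) has normalized asymptotic variance $2+\beta$, where $\beta$ is the excess kurtosis. For spikes above the noise level and every $c$, we construct an estimator with asymptotic variance at most the positive root of
$$V=2+\beta-\frac{\kappa^4}{cV+\kappa^2},$$
where $\kappa$ is the skewness. If the entries have a Gaussian component and $c$ exceeds an explicit constant, no estimator improves on $V$ in the local minimax sense, even when the law of the entries is known. In that range the bias-corrected estimator is efficient if and only if $\kappa=0$. For every $c$ and every entry law with infinite support, the same lower bound holds for polynomial estimators of bounded degree.

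*Key words and phrases:* Spiked model; Noise variance; Efficiency bound; Skewness; Local asymptotic normality.

## 1. Introduction

Let $X=(x_1,\dots,x_n)$ be a real $p\times n$ matrix of i.i.d. entries with mean 0 and variance 1. We observe $Y=(y_1,\dots,y_n)=TX$, where $T$ is an unknown $p\times p$ matrix. The covariance matrix $\Sigma=TT^\top$ has spectrum
$$\sigma^2(\alpha_1,\dots,\alpha_M,1,\dots,1). \tag{1.1}$$
This is the generalized spiked model of Jiang (2022) with a single bulk. The entries need not be Gaussian, and $T$ need not be diagonal.

The noise variance $\sigma^2$ calibrates most procedures for counting spikes, and its estimation has a sizeable literature; see Kritchman and Nadler (2008), for example. Passemier, Li and Yao (2017) corrected the bias of the average of the non-spiked sample eigenvalues. Jiang (2022) carried the correction over to general $T$ and to small spikes. For Gaussian data, Chételat and Wells (2014) showed that $n^{-1}$ is the minimax rate.

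These results leave open the best constant for non-Gaussian data. The sample eigenvalues are then no longer sufficient, and $T$ is the mixing matrix of an independent component model. Efficiency theory for that model concerns fixed $p$ (Chen and Bickel (2006); Ilmonen and Paindaveine (2011)). When $p$ and $n$ are proportional, the mixing matrix cannot be estimated consistently (Auddy and Yuan (2023)). The total variation approximation of $X^\top X$ by Bubeck and Ganguly (2018) needs $p\gg n^3$. To our knowledge, no exact efficiency bound is available for non-Gaussian entries in the proportional regime.

Put $\kappa=\mathrm Ex_{11}^3$, $\beta=\mathrm Ex_{11}^4-3$, $\tau=2+\beta$ and $\gamma=1/c=\lim n/p$. Our results concern the constant
$$V=\tfrac12\Big\{\tau-\gamma\kappa^2+\sqrt{(\tau+\gamma\kappa^2)^2-4\gamma\kappa^4}\Big\}. \tag{1.2}$$
Assume that the entries have all moments and take more than two values. First, for separated large spikes and every $c$, we lower the asymptotic variance from $\tau$ to at most $V$, without knowing the entry law. Second, for entries with a Gaussian component and $c$ above an explicit constant, we prove that $V$ is the exact minimax constant. Moreover, for every $c$ and every law with infinite support, no polynomial estimator of bounded degree does better. Thus the bound depends on the third moment, which does not appear in the central limit theorem (CLT) for linear spectral statistics.

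The lower bound cannot be imported from the Gaussian case by contiguity. Indeed, $\kappa^2$ is consistently estimable from $X^\top X$, so for $\kappa\ne0$ this matrix is asymptotically singular to a Wishart matrix. Instead, we exhibit statistics whose conditional expectations given $X^\top X$ vanish asymptotically, and use them to compute the score.

Several ingredients have earlier sources. The estimator is a regression adjustment. Ridge adjustments in high-dimensional Gaussian linear models appear in Wager, Du, Taylor and Tibshirani (2016), and leave-one-out adjustments in Wu and Gagnon-Bartsch (2018). Formula (1.2) has the form of the optimal ridge prediction error (Dobriban and Wager (2018)), and our leave-one-out calculations are in the style of El Karoui (2018). The use of a Gaussian component goes back to Johansson (2001). The lower bound draws on truncated second moments (Perry, Wein, Bandeira and Moitra (2018)), moment matching along hidden directions (Diakonikolas, Kane and Stewart (2017)), and sums over self-avoiding paths (Hopkins and Steurer (2017)).

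Section 2 gives the estimator and its CLT, and Section 3 states the lower bounds. Section 4 applies the correction to testing the number of spikes. Section 5 concludes, and the proofs are in the Appendix.

## 2. Skewness-corrected estimation of the noise variance

We use the following assumptions.

**Assumption (a):** $p/n\to c\in(0,\infty)$. The law of $x_{11}$ is fixed, has moments of all orders, and is not supported on two points.

**Assumption (b):** $\Sigma$ has spectrum (1.1), where $M$ and the $\alpha_k>0$ are fixed and $|\alpha_k-1|>\sqrt c$. The numbers of spikes above and below 1 are known.

Under (a), $\tau_0:=\tau-\kappa^2=\mathrm E(x_{11}^2-1-\kappa x_{11})^2$ is positive. We have $\tau_0\le V\le\tau$, and $V=\tau$ exactly when $\kappa=0$.

Let $S=YY^\top/n$, and let $l_{(k)}$ be the eigenvalue of $S$ with the same rank as $\sigma^2\alpha_k$. Baik and Silverstein (2006) showed that, for a spike with $|\alpha_k-1|>\sqrt c$,
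$$l_{(k)}/\sigma^2\to\alpha_k+c\alpha_k/(\alpha_k-1)\quad\text{a.s.} \tag{2.1}$$
The bias-corrected estimator of Jiang (2022) is
$$\hat\sigma_c^2=\hat\sigma^2\Big(1+\frac{c}{p-M}\sum_{k=1}^M\frac{\hat\alpha_k}{\hat\alpha_k-1}\Big),\qquad \hat\sigma^2=\frac{\operatorname{tr}S-\sum_kl_{(k)}}{p-M}.$$
Here we take $\hat\alpha_k$ to be the consistent estimate obtained by inverting (2.1) with $\hat\sigma^2$ in place of $\sigma^2$. By (2.1), $(p-M)(\hat\sigma_c^2-\sigma^2)=\operatorname{tr}S-\operatorname{tr}\Sigma+o_P(\sigma^2)$. Hence
$$\sqrt{np}\Big(\frac{\hat\sigma_c^2}{\sigma^2}-1\Big)=\frac1{\sqrt n}\sum_{j=1}^ne_j+o_P(1)\Rightarrow\mathcal N(0,\tau),\qquad e_j=\frac{|y_j|^2-\operatorname{tr}\Sigma}{\sigma^2\sqrt p}. \tag{2.2}$$

**Remark 1.** Jiang (2022) sets $\beta=0$ when the spiked right singular vectors of $T$ are delocalized. For the trace this is not valid. With $D=T^\top T/\sigma^2$, the variance of $e_j$ is $(2\operatorname{tr}D^2+\beta\sum_iD_{ii}^2)/p$, which tends to $2+\beta$ for every $T$ in the model.

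For skewed entries, $d_j=|y_j|^2$ is correlated with $y_j$, whose mean is known to be zero. We therefore subtract from $d_j$ a ridge prediction fitted to the other observations.

The ridge parameter comes from the first $n_0=\lceil n^{3/4}\rceil$ observations. Let $\bar d_0$ and $v_0$ be the sample mean and variance of their $d_j$, and set
$$\hat\tau=\frac{pv_0}{\bar d_0^2},\qquad \hat k=\frac{p^2}{\bar d_0^3\,n_0(n_0-1)}\sum_{i\ne j\le n_0}(y_i^\top y_j)^3,\qquad \hat\rho=\Big(\frac{\hat k}{\hat\tau-\hat k}\Big)_+ .$$
Let $Y_1$ hold the other $n_1=n-n_0$ observations, and let $d^\circ$ be the vector of their $d_j$, centered at its average. Define
$$\hat\sigma_s^2=\hat\sigma_c^2+\frac1{n_1p}\sum_{j=1}^{n_1}\frac{(\hat Hd^\circ)_j}{\hat H_{jj}},\qquad \hat H=\big(I+\hat\rho\,Y_1^\top Y_1/\bar d_0\big)^{-1}. \tag{2.3}$$
The correction is set to zero if a denominator vanishes.

**Theorem 1.** *Suppose that Assumptions (a) and (b) hold. Let $u=p^{-1/2}(1,\dots,1)^\top$, $a=\gamma\kappa^2/V$, and*
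$$V_T=V\,\frac{\tau_0+\kappa^2|(I+aD)^{-1}u|^2}{\tau_0+\kappa^2(1+a)^{-2}}.$$
*Then, along every sequence of matrices $T$,*
$$\sqrt{np/V_T}\,\big(\hat\sigma_s^2/\sigma^2-1\big)\Rightarrow\mathcal N(0,1).$$
*If all $\alpha_k>1$, then $V_T\le V$. If $|(D-I)u|\to0$, then $V_T\to V$.*

The last condition holds for diagonal $T$, and in probability when the right singular vectors of $T$ are uniformly distributed. A small spike aligned with $u$ can make $V_T$ larger than $V$, and even larger than $\tau$.

**Example 1.** The following values are computed from (1.2). The first row is the non-Gaussian population used in the simulations of Jiang (2022).

| Entries | $\kappa$ | $\tau$ | $V$, $c=0.5$ | $V$, $c=1$ | $V$, $c=1.5$ |
|---|---|---|---|---|---|
| Gamma$(4,0.5)-2$ | 1 | 3.5 | 3.11 | 3.27 | 3.33 |
| Exponential$(1)-1$ | 2 | 8 | 5.66 | 6.47 | 6.88 |

**Example 2.** If the first four moments approach those of an asymmetric two-point law, then $\tau_0\to0$ and $V/\tau\to(1-1/c)_+$. For $c\le1$, the variance can therefore be reduced by an arbitrarily large factor.

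## 3. Lower bounds for the noise variance

Throughout, $Z$ denotes a standard normal variable.

**Assumption (c):** $x_{11}$ has the law of $\xi+sZ$, where $s>0$ and $\xi$ is independent of $Z$.

The variable $\xi$ may be discrete or skewed, and need not be sub-Gaussian. Fix any sequence $\Sigma_0$ of positive definite $p\times p$ matrices, and let
$$\mathcal T(B)=\big\{T:\ TT^\top=\sigma^2\Sigma_0,\ |\log\sigma^2|\le B/\sqrt{np}\big\}.$$
The estimators below may depend on $\Sigma_0$ and on the entry law. In particular, they may use the sizes and the eigenvectors of the spikes.

**Theorem 2.** *Suppose that Assumptions (a) and (c) hold, and that*
$$c>1+10\,\mathrm E\xi^4/s^4. \tag{3.1}$$
*Let $\ell$ be bounded, continuous and nondecreasing on $[0,\infty)$. Every sequence of estimators $\tilde\sigma^2(Y)$ satisfies*
$$\lim_{B\to\infty}\liminf_{n\to\infty}\sup_{T\in\mathcal T(B)}\mathrm E\,\ell\big(\sqrt{np}\,|\tilde\sigma^2/\sigma^2-1|\big)\ge\mathrm E\,\ell\big(\sqrt V|Z|\big).$$

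When $c>1$, Assumption (b) allows only large spikes. Theorems 1 and 2, together with (2.2), then give the exact answer.

**Corollary 1.** *Under (a), (b), (c) and (3.1), the minimax risk for the loss in Theorem 2, over all $\sigma^2>0$ and all $T$ satisfying (1.1), converges to $\mathrm E\,\ell(\sqrt V|Z|)$. The estimator $\hat\sigma_s^2$ attains this limit. For strictly increasing $\ell$, the estimator $\hat\sigma_c^2$ attains it if and only if $\kappa=0$.*

In the range (3.1) the relative gain $1-V/\tau$ is numerically small. The next theorem applies at every aspect ratio, including those of Example 1, but to restricted classes of estimators. By a U-statistic of order $m$ we mean the average of a symmetric kernel over all $m$-subsets of the observations. The kernel may change with $n$. For each $n$, its second moment is assumed locally bounded in $T$.

**Theorem 3.** *Suppose that Assumption (a) holds, with any $c>0$, and that either*

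*(i) Assumption (c) holds and $\tilde\sigma^2$ is a U-statistic of order $o(\log n)$; or*

*(ii) $x_{11}$ has infinite support and $\tilde\sigma^2$ is a polynomial of bounded degree in the entries of $Y$.*

*Then*
$$\lim_{B\to\infty}\liminf_{n\to\infty}\sup_{T\in\mathcal T(B)}np\,\mathrm E\big(\tilde\sigma^2/\sigma^2-1\big)^2\ge V.$$

**Remark 2.** Theorem 2 needs some smoothness of the entries. Let $\Sigma=\sigma^2I$, and let $x_{11}$ be uniform on $\{0,\pm\sqrt{3/2}\}$. The independent variables $y_{2j-1}^\top y_{2j}$ are integer multiples of $3\sigma^2/2$, and each equals $3\sigma^2/2$ with probability of order $p^{-1/2}$. Their smallest positive value gives $\sigma^2$ exactly, with probability tending to one.

## 4. Application to testing the number of spikes

Suppose that $\sigma^2=1$ is known, and consider the hypothesis $\mathcal H_0:M=M_0$, with $M_0$ spikes as in (b). Compute $\hat\sigma_c^2$ and $\hat\sigma_s^2$ under $\mathcal H_0$, and put
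$$T_c=\sqrt{np/\tau}\,(\hat\sigma_c^2-1),\qquad T_s=\sqrt{np/V}\,(\hat\sigma_s^2-1).$$
With $\beta$ as in Remark 1, $T_c$ is asymptotically equivalent to the statistic $T_{x,1}$ of Jiang (2022). The unknown $\tau$ and $\kappa^2$ may be replaced by $\hat\tau$ and $\hat k$.

**Corollary 2.** *Suppose that (a) holds and $|(D-I)u|\to0$. Besides the $M_0$ separated spikes, let $\Sigma$ have a fixed number of spikes $1+h_i>0$ with fixed $|h_i|<\sqrt c$. Put $h=\sum_ih_i$, so that $h=0$ under $\mathcal H_0$. Then*
$$T_c\Rightarrow\mathcal N\big(h/\sqrt{c\tau},\,1\big),\qquad T_s\Rightarrow\mathcal N\big(h/\sqrt{cV},\,1\big).$$

The two-sided tests have the same limiting size. The test based on $T_s$ has strictly greater limiting power whenever $\kappa\ne0$ and $h\ne0$.

## 5. Conclusion

For entries with a Gaussian component and $c$ satisfying (3.1), the bias-corrected estimator can be improved from variance $2+\beta$ to $V$, and no further. Knowledge of the entry law beyond four moments does not help in that range. For smaller $c$ the improvement persists, but the lower bound is proved only for the classes in Theorem 3. We have not optimized the constant in (3.1). Several bulks and an unknown population mean are not treated.

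## Appendix

Put $\theta=\kappa^2/(V+\gamma\kappa^2)$. Then (1.2) reads $V=\tau-\gamma\kappa^2\theta$, and $\theta V=\kappa^2(1-\gamma\theta)$. It follows that
$$V(1-\theta)=\tau_0,\qquad 1-\gamma\theta=\frac1{1+a},\qquad \tau_0+\kappa^2(1-\gamma\theta)^2=V(1-\gamma\theta^2). \tag{A.1}$$
In particular, $\gamma\theta^2<1$.

### A.1. Proofs of Theorem 1 and Corollary 2

By scale equivariance, take $\sigma^2=1$. For a deterministic sequence $0\le\rho_n\to\rho:=\kappa^2/\tau_0$, define
$$H=\Big(I+\frac{\rho_n}pY^\top Y\Big)^{-1},\qquad W=\frac1{\sqrt n}\sum_j\frac{(He)_j}{H_{jj}},\qquad J=\frac1n\sum_j\frac{(H\mathbf 1)_j}{H_{jj}}.$$

**Lemma 1.** *Suppose that (a) holds and that $D-I$ has bounded rank and norm. Then $J\to1$ in $L^2$, $\mathrm EW^2-V_T\to0$, and $W/\sqrt{V_T}\Rightarrow\mathcal N(0,1)$.*

*Proof.* We write $O_*$ and $o_*$ for bounds that hold in $L^q$ for every fixed $q$. We use the standard bounds $w^\top x_j=O_*(|w|)$ and $x_j^\top Bx_j-\operatorname{tr}B=O_*(\|B\|_F)$ (Bai and Silverstein (2010), Lemma B.26). A superscript $(j)$ means that observation $j$ is deleted, and $\mathrm E_j$ integrates over $x_j$ only.

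*Step 1: Leave-one-out identities.* Let $K=\rho_nYH/p$ and $Q=(I+\rho_nYY^\top/p)^{-1}$. The singular value decomposition of $Y$ gives $\|K\|=O(n^{-1/2})$. For $z=e$ or $z=\mathbf 1$, put $b=Kz$ and $r_j=(Hz)_j/H_{jj}$. The Sherman–Morrison formula gives
$$\begin{aligned}&r_j=z_j-y_j^\top b^{(j)},&& H_{jj}^{-1}=1+\frac{\rho_n}py_j^\top Q^{(j)}y_j,\\ &b=\frac{\rho_n}p\sum_jH_{jj}r_jy_j,&& b-b^{(j)}=\frac{\rho_n}pH_{jj}r_jQ^{(j)}y_j.\end{aligned}\tag{A.2}$$
Thus $|b|$, $r_j$ and $H_{jj}^{-1}$ are $O_*(1)$, and $0<H_{jj}\le1$. By the Marchenko–Pastur theorem, $H_{jj}=h_0+o_*(1)$, where $h_0$ is the unique positive root of $h_0+\rho h_0/(1+\gamma\rho h_0)=1$. By (A.1), $h_0=1-\theta$ and $\gamma\rho h_0=a$.

For a unit vector $w$ independent of $y_j$, (A.2) gives
$$w^\top(b-b^{(j)})=O_*(n^{-1}),\qquad |b-b^{(j)}|^2=O_*(n^{-1}). \tag{A.3}$$
Let $\bar b=\mathrm Eb$. Burkholder's inequality then shows, uniformly over deterministic unit $w$, that
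$$w^\top(b-\bar b)=O_*(n^{-1/2}),\qquad b^\top\Sigma b-\mathrm E\,b^\top\Sigma b=O_*(n^{-1/2}). \tag{A.4}$$
Pair the expression for $b$ in (A.2) with $w$ and take expectations. Since the error is uniform in $w$, we obtain in Euclidean norm
$$\bar b=a\{\mathrm E(z_1y_1)-\Sigma\bar b\}+o(1). \tag{A.5}$$

*Step 2: The response $z=\mathbf 1$.* Call its coefficient vector $\tilde b$. By (A.5), $|\mathrm E\tilde b|\to0$. By (A.4) and a union bound,
$$\|T^\top\tilde b\|_\infty=o_*(1). \tag{A.6}$$
Also, $1-J=n^{-1}\sum_jy_j^\top\tilde b^{(j)}$. For $j\ne k$, (A.3) gives
$$\mathrm E\big[y_j^\top\tilde b^{(j)}\;y_k^\top\tilde b^{(k)}\big]=\mathrm E\big[y_j^\top\tilde b^{(j)}\;y_k^\top(\tilde b^{(k)}-\tilde b^{(jk)})\big]=O(n^{-1/2}).$$
Hence $J\to1$ in $L^2$.

*Step 3: The response $z=e$.* From now on, $b$ and $r_j$ refer to this response. We have $\mathrm E(e_1y_1)=\kappa Tu+o(1)$. With $\zeta=(I+aD)^{-1}u$, equation (A.5) gives $\kappa u-T^\top\bar b=\kappa\zeta+o(1)$.

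Let $\omega=\mathrm E|b-\bar b|^2$. Since $\Sigma-I$ has bounded rank, (A.4) gives $\mathrm E(b-\bar b)^\top\Sigma(b-\bar b)=\omega+o(1)$. Therefore
$$\mathrm Er_1^2=\tau_0+\kappa^2|\zeta|^2+\omega+o(1).$$
By (A.2), $y_1^\top b=y_1^\top b^{(1)}+(1-H_{11})r_1$, and so
$$\omega=\mathrm E\,b^\top(b-\bar b)=a\,\mathrm E\big[r_1y_1^\top(b-\bar b)\big]+o(1)=a(-\omega+\theta\,\mathrm Er_1^2)+o(1).$$
Thus $\omega=\gamma\theta^2\mathrm Er_1^2+o(1)$. By (A.1), $\mathrm Er_1^2=V_T+o(1)$. Then (A.4) gives $\mathrm E_jr_j^2=V_T+o_*(1)$.

*Step 4: A Stein identity.* Let $W^{(j)}=n^{-1/2}\sum_{k\ne j}r_k^{(j)}$, $\Delta_j=\sqrt n(W-W^{(j)})$ and $g=K^{(j)\top}y_j$. Each $g_k$ is $O_*(n^{-1/2})$. Block inversion gives, for $k\ne j$,
$$H_{kk}=H_{kk}^{(j)}+H_{jj}g_k^2,\qquad r_k-r_k^{(j)}=-\frac{H_{jj}}{H_{kk}}\big(g_kr_j+g_k^2r_k^{(j)}\big).$$
Hence
$$\Delta_j=r_j-H_{jj}r_j\sum_{k\ne j}\frac{g_k}{H_{kk}^{(j)}}-H_{jj}\sum_{k\ne j}\frac{g_k^2r_k^{(j)}}{H_{kk}^{(j)}}+O_*(n^{-1/2}).$$
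The first sum is a linear form in $y_j$. Its coefficient vector is within $o_*(1)$ of $\tilde b^{(j)}/h_0$, because $\|K^{(j)}\|=O(n^{-1/2})$. The second sum is a quadratic form in $y_j$ whose matrix has Frobenius norm $O_*(n^{-1/2})$. Consequently,
$$\Delta_j=r_j-r_j\,y_j^\top\tilde b^{(j)}-C_j+o_*(1),$$
where $C_j=O_*(1)$ does not depend on $y_j$.

Up to $o_*(1)$, the variable $r_j$ equals $\sum_i\{(x_{ij}^2-1)/\sqrt p-(T^\top b^{(j)})_ix_{ij}\}$. Under $\mathrm E_j$ these summands are independent and centered. By (A.6),
$$\big|\mathrm E_j[r_j^2\,y_j^\top\tilde b^{(j)}]\big|\le C\|T^\top\tilde b^{(j)}\|_\infty(1+|b^{(j)}|^2)+o_*(1)=o_*(1).$$
Since $\mathrm E_jr_j=0$ exactly, $\mathrm E_j[r_j\Delta_j]=V_T+o_*(1)$. For $F$ with bounded first and second derivatives, we obtain
$$\mathrm E[WF(W)]=\frac1{\sqrt n}\sum_j\mathrm E\big[r_j\{F(W)-F(W^{(j)})\}\big]=V_T\,\mathrm EF'(W)+o(1).$$
The choice $F(x)=x$ gives the second moment. The sequence $V_T$ is bounded away from 0 and $\infty$, and the choices $F(x)=e^{itx}$ identify every subsequential limit of $W/\sqrt{V_T}$ as standard normal. ∎

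We next check the pilot estimates. Chebyshev's inequality gives $\bar d_0/p\to1$ and $\hat\tau\to\tau$ in probability. Moreover,
$$\mathrm E(y_1^\top y_2)^3=\kappa^2\sum_{i,k}D_{ik}^3=\kappa^2p+O(1),\qquad \mathrm E(y_1^\top y_2)^6=O(p^3).$$
The conditional mean of $(y_1^\top y_2)^3$ given $x_1$ is $\kappa\sum_i(Dx_1)_i^3=O_*(p)$. So the pilot average of $(y_i^\top y_j)^3/p$ has variance $O(n_0^{-1}+pn_0^{-2})=o(1)$. Thus $\hat k\to\kappa^2$ and $p\hat\rho/\bar d_0\to\rho$ in probability.

Apply Lemma 1 to $Y_1$, conditionally on the pilot sample. Let $\bar e$ be the average of the $e_j$ over $Y_1$. The correction in (2.3), multiplied by $\sqrt{n_1p}$, is $W-\sqrt{n_1}\,\bar e\,J$. Since $n_0=o(n)$, (2.2) gives $\sqrt{np}(\hat\sigma_c^2-1)=\sqrt{n_1}\,\bar e+o_P(1)$. Adding the two,
$$\sqrt{np}(\hat\sigma_s^2-1)=W+o_P(1).$$
This proves the CLT in Theorem 1. The two statements about $V_T$ follow from its definition.

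In Corollary 2, (2.1) still holds for the separated spikes. Hence $(p-M_0)(\hat\sigma_c^2-1)=\operatorname{tr}S-\operatorname{tr}\Sigma+h+o_P(1)$. The rest of the argument is unchanged. ∎

### A.2. A smoothing lemma

Assume (a), (c) and (3.1). Move a small part of the Gaussian component into $\xi$. Then $s<1$, the variable $\xi$ has a Schwartz density, and (3.1) still holds. Put $\mu_4=\mathrm E\xi^4$, and fix $\varepsilon>0$ with $(1-\varepsilon)c-1>10\mu_4/s^4$.

Let $\mathcal C$ be the class of convolutions of a Schwartz function with the $\mathcal N(0,s^2I)$ density, on $\mathbb R$ or $\mathbb R^2$. For $\nu\in\mathcal C$, write $\nu^\circ$ for that Schwartz function. The class is closed under differentiation. It is also closed under multiplication by polynomials, since $(x\nu)^\circ=x\nu^\circ-s^2(\nu^\circ)'$. It contains the density $f$ of $x_{11}$ and the standard normal density $\varphi$.

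We say that $\nu$ has *order* $k$ if it integrates every polynomial of degree less than $k$ to zero. In that case $\nu^\circ$ also has order $k$.

For $t\in[0,1]$, let $\pi_t=(1-t)\varphi\otimes\varphi+t\,f\otimes f$. Fix $w\in\mathbb R^n$ with $|w|^2\le n$. For $\nu_1,\dots,\nu_q\in\mathcal C$ on $\mathbb R^2$, define a signed density on $2\times n$ matrices with columns $v_j$ by
$$[\nu_1,\dots,\nu_q]_t=\sum_{j_1,\dots,j_q\text{ distinct}}w_{j_1}\prod_{i=1}^q\nu_i(v_{j_i})\prod_{j\notin\{j_1,\dots,j_q\}}\pi_t(v_j).$$
Let $X_1$ have $p_1=p-2-\lfloor\varepsilon p\rfloor$ rows, $n$ columns, and i.i.d. entries with density $f$. For a signed density $\Lambda$ on $2\times n$ matrices, set
$$\|\Lambda\|_G=\sup_{|F|\le1}\Big|\int\mathrm EF(X_0^\top X_0+X_1^\top X_1)\,\Lambda(X_0)\,dX_0\Big|.$$

**Lemma 2.** *If $\nu_i$ has order $k_i\ge1$ for each $i$, then, uniformly in $t$ and $w$,*
$$\big\|[\nu_1,\dots,\nu_q]_t\big\|_G\le Cn^{\sum_i(2-k_i)/4}.$$

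*Proof. Step 1: Reduction to Gaussian noise.* Let $\Lambda=[\nu_1,\dots,\nu_q]_t$, and let $\Lambda^\circ$ be the same expression formed from the $\nu_i^\circ$ and $\pi_t^\circ$. Integrating against $\Lambda$ amounts to integrating a matrix $R$ against $\Lambda^\circ$ and adding independent $\mathcal N(0,s^2)$ noise to its entries.

Write $X_1=\Xi+s\mathbf Z_1$, with $\mathbf Z_1$ standard Gaussian. Since $\Xi$ has rank at most $n$, a rotation depending on $\Xi$ makes $p_1-n$ of its rows zero. The corresponding rows of the rotated $X_1$ are pure Gaussian noise, independent of the other rows. Join them to $X_0$, to obtain $N=p_1-n+2$ rows.

A Haar rotation of these $N$ rows preserves their Gram matrix. It turns them into $UR+s\mathbf Z$, where $U$ is a uniform orthonormal 2-frame in $\mathbb R^N$. Let $\mathcal L_R$ be the likelihood ratio of $UR+s\mathbf Z$ with respect to $s\mathbf Z$. Then
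$$\|\Lambda\|_G\le\Big\|\int\mathcal L_R\,\Lambda^\circ(R)\,dR\Big\|_1,\qquad \|\mathcal L_R\|_1=1,\qquad \mathrm E\mathcal L_R\mathcal L_{R'}=\mathrm E_A\,e^{\sum_jz_j}. \tag{A.7}$$
Here $z_j=R_j^\top AR_j'$, where $R_j,R_j'$ are the columns of $R,R'$ and $s^2A$ is a $2\times2$ corner of a Haar orthogonal $N\times N$ matrix.

Such a corner $B$ has density proportional to $\det(I-B^\top B)^{(N-5)/2}$ on $\|B\|<1$ (Eaton (1989), Chapter 7). The normalizing factor is $O(N^2)$. So the density of $A$ is at most $Cn^2\exp\{-(N-5)s^4\|A\|_F^2/2\}$. By the choice of $\varepsilon$, there is $c_1>0$ with
$$\mathrm E\exp\{(5\mu_4+c_1)n\|A\|_F^2\}\le C. \tag{A.8}$$

*Step 2: Truncation.* Call a quantity negligible if it is smaller than every negative power of $n$. The probability density $\pi_t^\circ$ has mean zero and covariance $(1-s^2)I$. Also $(1-s^2)^2\le\mu_4$ and $\int|v|^4\pi_t^\circ\le8\mu_4$.

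Restrict every column of $R$ to $|R_j|\le n^{1/16}$, which removes negligible absolute mass from $\Lambda^\circ$. Then restrict $R$ to
$$\mathcal E=\Big\{\sum_j|R_j|^4\le9\mu_4n\Big\}.$$
By Hoeffding's inequality, this removes absolute mass at most $Cn^qe^{-c_2\sqrt n}$. By (A.7) and the Cauchy–Schwarz inequality, it suffices to bound
$$\mathrm E_A\iint_{\mathcal E\times\mathcal E}e^{\sum_jz_j}\,\Lambda^\circ(R)\Lambda^\circ(R')\,dR\,dR' \tag{A.9}$$
by $Cn^{\sum_i(2-k_i)/2}$, with all columns truncated.

*Step 3: Large $A$.* On $\mathcal E\times\mathcal E$ we have $\sum_jz_j^2\le9\mu_4n\|A\|_F^2$. For real $z$,
$$e^{z-z^2/2}\le\min(e^{1/2},\,1+z+z^2/2).$$
Use the first bound in the at most $2q$ columns that carry some $\nu_i^\circ$, and the second in the others. The double integral in (A.9) is then at most $Cn^{2q}\exp(5\mu_4n\|A\|_F^2)$ in absolute value. By (A.8), the region $\|A\|_F>n^{-2/5}$ contributes a negligible amount.

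*Step 4: Small $A$.* If $\|A\|_F\le n^{-2/5}$, then $|z_j|\le1/2$ for large $n$. Since $e^z\le1+z+z^2$ on $[-1,1]$, the absolute integral of $e^{2\sum z_j}$ is at most $Cn^{2q}e^{Cn^{1/5}}$. By Cauchy–Schwarz and Step 2, the restriction to $\mathcal E\times\mathcal E$ can be dropped with negligible error. Each term of the integral now factors over the columns.

Put $\alpha=\|A\|_F+n^{-1/2}$ and expand $e^{z_j}$ by Taylor's formula. Truncation changes the moments negligibly, so the factors satisfy the following bounds.

- A column carrying $\nu_i^\circ$ and $\nu_{i'}^\circ$ gives $O(\alpha^{\max(k_i,k_{i'})})$.
- A column carrying $\nu_i^\circ$ and $\pi_t^\circ$ gives $O(\alpha^{\max(k_i,2)})$, because $\pi_t^\circ$ has mean zero.
- All other columns together give at most $\exp(\mu_4n\|A\|_F^2)$.

By (A.8), each power of $\alpha$ contributes $n^{-1/2}$ after taking $\mathrm E_A$. Fix a pattern of coincidences between $(j_i)$ and $(j'_{i'})$ with $d$ distinct indices. Over that pattern, $\sum|w_{j_1}w_{j_1'}|\le n^d$. Thus a shared index and an unshared index contribute, respectively,
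$$n^{1-\max(k_i,k_{i'})/2}\le n^{(2-k_i)/4+(2-k_{i'})/4},\qquad n^{1-\max(k_i,2)/2}\le n^{(2-k_i)/4}.$$
Multiplying these bounds and summing over the finitely many patterns proves the lemma. ∎

### A.3. The conditional score

Let $G=X^\top X$. For a centered function $\phi$ of $x_{11}$ with all moments finite, define
$$\Pi_k(\phi)=\frac1{\sqrt{np}\,p^k}\sum\phi(x_{i_0j_0})\prod_{l=1}^kx_{i_lj_{l-1}}x_{i_lj_l}.$$
The sum runs over distinct $i_0,\dots,i_k$ and distinct $j_0,\dots,j_k$. Different summands involve different sets of entries, so
$$\mathrm E\,\Pi_k(\phi)\Pi_l(\phi')\to\mathbf 1_{\{k=l\}}\gamma^k\,\mathrm E[\phi(x_{11})\phi'(x_{11})]. \tag{A.10}$$
A product of four summands has nonzero mean only if every index occurs in at least two of them. This leaves at most $4k+4$ free indices, so $\mathrm E\Pi_k(\phi)^4=O(1)$.

Define
$$\psi=-\frac{(xf)'}{2f},\qquad \eta=\frac{x^2-1-\kappa x}{\tau_0},\qquad \chi=x-\kappa\eta .$$
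The inner products with $(1,x,x^2)$ in $L^2(f)$ are $(0,0,1)$ for $\psi$ and $\eta$, and $(0,1,0)$ for $\chi$. The function $\psi$ has all moments, because $f'/f=-\mathrm E(Z\mid x_{11})/s$. The statistic $\Psi=\Pi_0(\psi)$ is the score of the matrix $\sigma X$ at $t=0$, where $t=\sqrt{np}\log\sigma^2$. Put
$$N_{-1}=\Pi_0(\psi-\eta),\qquad N_k=\kappa\Pi_{k+1}(\eta)-\Pi_k(\chi)\quad(k\ge0).$$

**Lemma 3.** *Under (a), (c) and (3.1), $\|\mathrm E(N_k\mid G)\|_2=O(n^{-1/12})$ for every fixed $k\ge-1$.*

*Proof.* Since $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$, it suffices to prove the bound $O(n^{-1/4})$ in $L^1$. We use the fact that the rows of $X$ are exchangeable given $G$. Points of $\mathbb R^2$ are written $(x,y)$.

For $k=-1$, exchangeability replaces $N_{-1}$ by $\sqrt{p/n}\sum_j(\psi-\eta)(x_{1j})$. The function $(\psi-\eta)(x)\pi_1$ belongs to $\mathcal C$ and has order 3. Lemma 2 with $w=\mathbf 1$ gives the claim.

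Now let $k\ge0$. In $\Pi_{k+1}(\eta)$, allow the first column index to coincide with any column index other than the second. This adds $O(n^{2k+3})$ summands. Each is a product of centered functions of distinct entries, and is orthogonal to all but boundedly many of the others. The sum therefore changes by $O(n^{-1/2})$ in $L^2$.

Choose a set $\mathcal I$ of $\lfloor\varepsilon p\rfloor$ rows that excludes rows 1 and 2. Let $w_{j_0}$ be the average, over distinct $i_1,\dots,i_k\in\mathcal I$, of
$$\sum_{j_1,\dots,j_k}\prod_{l=1}^kx_{i_lj_{l-1}}x_{i_lj_l},$$
where $j_0,\dots,j_k$ are distinct. For $k=0$, let $w=\mathbf 1$. Orthogonality gives $\mathrm E|w|^2=O(n)$.

The numbers of row tuples in $\Pi_{k+1}$ and $\Pi_k$ have ratio $p-k-1$. By exchangeability, $\mathrm E(N_k\mid G)$ is therefore, up to $O(n^{-1/2})$ in $L^2$, a bounded multiple of
$$\mathrm E\Big[\kappa\sum_{j\ne j'}w_jx_{1j}\,x_{1j'}\eta(x_{2j'})-\sum_jw_j\chi(x_{1j})\ \Big|\ G\Big].$$
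Condition on the rows in $\mathcal I$ and use linearity in $w$. It remains to prove that, for deterministic $w$ with $|w|^2\le n$,
$$[\chi(x)\pi_1]_1\equiv\kappa\,[x\pi_1,\ x\eta(y)\pi_1]_1, \tag{A.11}$$
where $\equiv$ means equality up to $O(n^{-1/4})$ in $\|\cdot\|_G$.

Let $\delta=\pi_1-\pi_0$. Then $\partial_t[\nu_1,\dots,\nu_q]_t=[\nu_1,\dots,\nu_q,\delta]_t$. Comparison of moments gives the following orders.

| Function | Order |
|---|---|
| $x\pi_0$ | 1 |
| $x\pi_1-x\pi_0$ | 2 |
| $\delta$, $\ \chi(x)\pi_1-x\pi_0$, $\ x\eta(y)\pi_1$ | 3 |
| $\delta-\frac\kappa6(x^3-3x+y^3-3y)\pi_0$ | 4 |
| $x\eta(y)\pi_1-\frac12x(y^2-1)\pi_0$ | 4 |

By Lemma 2, a bracket may be discarded whenever $\sum_i(k_i-2)\ge1$. Taylor's formula in $t$ gives
$$\begin{aligned}[\chi(x)\pi_1]_1\equiv[x\pi_0]_1&=[x\pi_0]_0+[x\pi_0,\delta]_0+\int_0^1(1-t)[x\pi_0,\delta,\delta]_t\,dt\\ &\equiv[x\pi_0]_0+\tfrac\kappa6\big[x\pi_0,\ (x^3-3x+y^3-3y)\pi_0\big]_0 .\end{aligned}$$
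In the same way,
$$[x\pi_1,\ x\eta(y)\pi_1]_1\equiv\tfrac12[x\pi_0,\ x(y^2-1)\pi_0]_1\equiv\tfrac12[x\pi_0,\ x(y^2-1)\pi_0]_0.$$
The difference of the two sides of (A.11) is thus equivalent to
$$[x\pi_0]_0+\tfrac\kappa6\big[x\pi_0,\ (y^3-3y)\pi_0\big]_0+\tfrac\kappa6\big[x\pi_0,\ (x^3-3xy^2)\pi_0\big]_0 .$$
The matrix $X_0^\top X_0$ is unchanged when one orthogonal map is applied to all columns of $X_0$. The first two terms are odd under $x\mapsto-x$. In the third, $x^3-3xy^2$ and $\pi_0$ are invariant under rotations by multiples of $2\pi/3$, while $x$ averages to zero over these rotations. All three terms therefore have $\|\cdot\|_G=0$. ∎

We now subtract these statistics from the score. With $t_k=\kappa(-\theta)^k/(V+\gamma\kappa^2)$, the identities (A.1) give
$$\begin{aligned}\mathcal R_L&:=\Psi-N_{-1}-\sum_{k=0}^Lt_kN_k\\ &=\frac1V\sum_{k=0}^L(-\theta)^k\big\{\tau_0\Pi_k(\eta)+\kappa(1-\gamma\theta)\Pi_k(x)\big\}+(-\theta)^{L+1}\Pi_{L+1}(\eta).\end{aligned}$$
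Since $\mathrm E\eta^2=1/\tau_0$ and $\gamma\theta^2<1$, (A.10) yields
$$\lim_{L\to\infty}\lim_{n\to\infty}\mathrm E\mathcal R_L^2=\frac{\tau_0+\kappa^2(1-\gamma\theta)^2}{V^2(1-\gamma\theta^2)}=\frac1V. \tag{A.12}$$
This calculation does not use (3.1).

### A.4. Proof of Theorem 2

Take $T=\sigma\Sigma_0^{1/2}O$, with $O$ Haar orthogonal. The maximum risk over $O$ is at least the average risk. Under this average, the conditional law of $Y$ given $Y^\top\Sigma_0^{-1}Y=\sigma^2G$ does not depend on $\sigma$. It therefore suffices to consider randomized estimators in the experiment
$$P_t=\text{law of }\lambda_tG,\qquad \lambda_t=e^{t/\sqrt{np}}.$$
These laws are mutually absolutely continuous. Write $\mathrm E^t$ for expectation under $P_t$.

Let $W_{\rho_n}(G)$ be the statistic of Lemma 1 for $T=I$, so that $e_j=(G_{jj}-p)/\sqrt p$. The leave-one-out predictions have mean zero at every scale. Hence $\mathrm EW_{\rho_n}(\lambda_tG)=\sqrt{np}(\lambda_t-1)$, and differentiation at $t=0$ gives $\mathrm E[W_{\rho_n}\Psi]=1$. By Lemma 1, $\mathrm EW_{\rho_n}^2\to V$. By Lemma 3 and (A.12), $\limsup\|\mathrm E(\Psi\mid G)\|_2^2\le1/V$. Expanding the square, we conclude that
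$$\big\|\mathrm E(\Psi\mid G)-W_{\rho_n}(G)/V\big\|_2\to0\quad\text{whenever }\rho_n\to\rho. \tag{A.13}$$

Write $W=W_\rho$. By definition,
$$W(\lambda_tG)=\lambda_tW_{\lambda_t\rho}(G)+\sqrt{np}(\lambda_t-1)J,$$
where $J$ is computed with $\rho_n=\lambda_t\rho$. Lemma 1 and (A.13) then show that, uniformly over bounded $t$ and measurable $|F|\le1$,
$$\frac d{dt}\mathrm E^tF=\mathrm E[F(\lambda_tG)\Psi]=\mathrm E^t\big[F\,(W-t)/V\big]+o(1).$$
For fixed $C$, it follows that
$$\frac d{dt}\mathrm E^t\Big[F\,\mathbf 1_{\{|W|\le C\}}\,e^{-(tW-t^2/2)/V}\Big]=o(1),$$
with the same uniformity. Integrate in $t$, take the supremum over $F$, and use the tightness of $W$. This gives
$$\log\frac{dP_t}{dP_0}=\frac{tW}V-\frac{t^2}{2V}+o_{P_0}(1),\qquad W\Rightarrow\mathcal N(0,V).$$

The experiment is thus locally asymptotically normal with information $1/V$. The local asymptotic minimax theorem (van der Vaart and Wellner (1996), Theorem 3.11.5) states that every estimator sequence $\hat t$ in such an experiment satisfies
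$$\lim_{B\to\infty}\liminf_{n\to\infty}\sup_{|t|\le B}\mathrm E^t\ell(|\hat t-t|)\ge\mathrm E\,\ell(\sqrt V|Z|).$$
Take $\hat t=\sqrt{np}(\tilde\sigma^2-1)$. Since $\sqrt{np}(\tilde\sigma^2/\lambda_t-1)=\{\hat t-t+o(1)\}/\lambda_t$, the theorem follows. ∎

### A.5. Proof of Theorem 3

*Part (i).* A linear change of the observations reduces the problem to $\Sigma_0=I$. By Jensen's inequality, averaging the kernel over a common Haar rotation of its arguments does not increase the maximum risk. So we may assume that the kernel is a function of their Gram matrix.

Let $U$ be such a U-statistic of order $m=o(\log n)$, evaluated at $X$. Fix $\varepsilon'\in(0,1)$ so small that $c/\varepsilon'$ satisfies (3.1). Use a prime for statistics formed from the first $n'=\lfloor\varepsilon'n\rfloor$ columns, with the same kernel.

Hoeffding's formula states that $\operatorname{Var}U=\sum_{l=1}^m\binom ml^2\binom nl^{-1}v_l$, where the $v_l\ge0$ do not depend on the number of columns used. Hence
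$$\operatorname{Var}U'\le(2/\varepsilon')^m\operatorname{Var}U=n^{o(1)}\operatorname{Var}U.$$
Each summand of $\Pi_k(\phi)$ has mean zero in each of its columns separately. It is therefore orthogonal to a kernel value unless all its columns are arguments of that kernel. This gives $\sqrt n\,\mathrm E[UN_k]=\sqrt{n'}\,\mathrm E[U'N_k']$. Lemma 3, applied with $n'$ columns, now shows that
$$|\mathrm E[UN_k]|\le n^{-1/12+o(1)}(\operatorname{Var}U)^{1/2}.$$
Together with (A.12) for the full sample, this yields
$$(\mathrm E[U\Psi])^2\le\{V^{-1}+o(1)\}\operatorname{Var}U, \tag{A.14}$$
uniformly over kernels.

Let $\hat t=\sqrt{np}(\tilde\sigma^2-1)$ and $\mu(t)=\mathrm E^t\hat t$. Rescaling the data preserves the class of kernels, so (A.14) gives $\operatorname{Var}^t\hat t\ge\{V-o(1)\}\mu'(t)^2$ for every $t$. Suppose that the normalized maximum risk over $|t|\le B$ converges to a finite $R$ along a subsequence. Then $|\mu(\pm B)\mp B|\le\sqrt R+o(1)$. By the mean value theorem, $\mu'(t)\ge1-\sqrt R/B-o(1)$ for some $|t|\le B$. Hence $\sqrt R\ge\sqrt V(1-\sqrt R/B)$, that is,
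$$R\ge V\big(1+\sqrt V/B\big)^{-2}.$$
Letting $B\to\infty$ proves (i).

*Part (ii).* Let the degree be at most $m$, where $m\ge2$. Averaging over permutations of the observations gives a U-statistic of order $m$ with no larger risk. That risk depends on the entry law only through its first $2m$ moments.

Since the support is infinite, the Hankel matrix $(\mathrm Ex_{11}^{i+j})_{0\le i,j\le m}$ is positive definite. For small $s>0$, so is the Hankel matrix of the real numbers $\mathrm E(x_{11}+\mathrm isZ)^k$, $k\le2m$. By the solution of the truncated Hamburger moment problem, these numbers are the moments of a finitely supported variable $\xi$. Then $\xi+sZ$ has the same first $2m$ moments as $x_{11}$, and in particular the same $V$. Part (i), applied to this law, proves (ii). ∎
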